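# Linear Programs with Conjunctive Queries, One Answer at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capelli, Crosetti, Niehren and Ramon proved that a linear program over the answers of quantifier-free conjunctive queries keeps its optimal value when it is factorized along tree decompositions compatible with the program. They also showed that, from an optimal factorized solution, each coordinate of an optimal solution of the original program can be recovered in polynomial time. We give a short, self-contained proof of both statements. A nonzero, nonnegative, locally consistent weighting of the bags is positive on all the restrictions of some answer. We subtract this answer and repeat. The proof needs no normalized decompositions, no weightings of subtrees and no division. It also shows that the recovered solution is sparse, can be listed in full in polynomial time, and is integral when the factorized solution is.

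## 1 Introduction

A linear program with one variable per answer of a database query can be far larger than the database. Capelli, Crosetti, Niehren and Ramon [CCNR24] call such a program the *natural interpretation* of its specification. They replace it by a *factorized interpretation*, which has one variable for each tuple in each bag of a tree decomposition, and equations forcing adjacent bags to agree. Their main theorem says that, for quantifier-free queries and compatible decompositions, the two programs have the same optimal value and solutions can be translated back efficiently.

The difficulty is to turn weights on the bags into weights on the answers. The usual proofs treat all answers together and add one bag at a time. They must then check that each extension has the right sums.

We treat all bags together and remove one answer at a time. A single answer satisfies the agreement equations, and these are linear and homogeneous, so they still hold after the removal. It only remains to find an answer to remove. This depends on which weights are positive, and not on their values.

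### 1.1 A Concrete Example

Let $Q=R_1(x,y)\wedge R_2(y,z)\wedge R_3(z,t)$, where each relation is $\{0,1\}^2$, and take the path of bags $\{x,y\},\{y,z\},\{z,t\}$. The first row below lists weights on the bags in the form *tuple: weight*, omitting zeros. Adjacent bags agree. For instance, the last two both give total weight $4$ to $z=1$.

| $xy$ | $yz$ | $zt$ | answer $xyzt$ removed | its weight |
|---|---|---|---|---|
| **00: 3**, 11: 2 | **00: 1**, 01: 2, 11: 2 | **00: 1**, 10: 4 | 0000 | 1 |
| **00: 2**, 11: 2 | **01: 2**, 11: 2 | **10: 4** | 0010 | 2 |
| **11: 2** | **11: 2** | **10: 2** | 1110 | 2 |

In each row we pick matching tuples of positive weight, shown in bold, and subtract the least of their weights from all three. After three rounds nothing is left. The last two columns therefore give a weighting of the answers with the prescribed sums on every bag.

### 1.2 Related Work

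That locally consistent weights on a tree of bags come from a global weighting goes back to Vorob'ev [Vor62]. It is the basis of the junction tree method [WJ08]. The proof in [CCNR24, Section 6] normalizes the decomposition, builds a weighting for each subtree by a rule depending on the type of its root, and verifies it by a bottom-up and a top-down induction. An earlier version works on circuits [CCNR19].

Kolman and Koutecký [KK15] scale the weights to integers and match copies of partial solutions along a normalized decomposition. Atserias and Kolaitis obtain integral and small global weightings by merging two relations at a time, using maximum flows and Carathéodory's theorem [AK21] or the northwest corner rule [AK23]. The existence of sparse and integral weightings is thus known.

Both of our ingredients are classical. Extending a tuple along a tree without backtracking comes from the theory of acyclic queries and constraints [Yan81, Fre82, BFMY83]. It is also used, together with duality, to show that linear relaxations on trees are tight [Sav19, Section 6.3]. Subtracting a minimum is the step behind flow decomposition [FF62] and the northwest corner rule, and the same minimum bounds a cell of a contingency table in [DF00].

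The closest idea is due to Abramsky, Barbosa and Mansfield [ABM17, equation (2)], building on [AB11]. They observe that once a largest globally explained part is removed from a consistent family of distributions, no global assignment lies in the support of the remainder. Our contribution is to combine these ideas into a direct algorithmic proof of the theorem of [CCNR24]. None of the cited results is used as a black box.

**Comparison with the junction tree proof.** The shortest earlier proof that we know of, covering also the recovery of solutions, is the textbook one. It attaches one bag at a time, multiplying the current weighting by that of the new bag and dividing by their common projection (see [WJ08] and [AK20, Section 3]). Written out, it requires:

- an ordering of the bags with the running intersection property;
- a weighting on each partial union of bags, with a separate case for zero denominators;
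- the evaluation of two projections of that weighting;
- the fact that projections compose, to keep the earlier bags correct.

Our proof replaces these steps by two observations: a positive sum has a positive term, and a finite support cannot shrink forever. The only time we evaluate the two sides of an agreement equation, it reads $1=1$ or $0=0$. The same argument gives sparsity and integrality, which the junction tree formula does not provide in general. What we give up is a closed formula for the solution.

### 1.3 Organization of the paper

Section 2 fixes notation, and Section 3 states the theorem. The whole proof is in Sections 4.1 and 4.2. Section 5 contains three further uses of the argument.

## 2 Preliminaries

A *weighting* of a finite set is a map from it to the nonnegative reals $\mathbb R^+$. All variables of linear programs range over $\mathbb R^+$. We write $\alpha_{|Y}$ for the restriction of an assignment $\alpha$ to a set $Y$ of variables, and $A_{|Y}=\{\alpha_{|Y}\mid\alpha\in A\}$.

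**Conjunctive queries.** A *quantifier-free conjunctive query* $Q$ is a conjunction of *atoms* $R(E_1,\dots,E_n)$ or $E_1=E_2$, where each $E_i$ is a variable or a constant. Its *answer set* $[\![Q]\!]^{\mathbb D}$ on a finite database $\mathbb D$ consists of the assignments of its variables that satisfy all atoms. We identify constants with the elements they denote.

**Tree decompositions.** A *tree decomposition* of $Q$ is a finite tree with a *bag* $\mathcal B(u)$ of variables of $Q$ at each node $u$, such that:

- **(T1)** for each variable, the nodes whose bags contain it form a nonempty connected set;
- **(T2)** for each atom, some bag contains all its variables.

Equations count as atoms in (T2). This is implicit in [CCNR24], and Remark 3.2 shows that it is necessary. We abbreviate $\alpha_{|\mathcal B(u)}$ to $\alpha_u$ and $A_{|\mathcal B(u)}$ to $A_u$.

## 3 Linear Programs with Closed Weight Expressions

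We recall the setting of [CCNR24]. A *weight expression* has the form $\mathbf{weight}_{\mathbf x=\mathbf c}(Q)$, where $\mathbf x$ is a tuple of distinct free variables of $Q$ and $\mathbf c$ is a tuple of constants. A *closed program* $L$ maximizes an affine function of weight expressions, subject to affine equations and inequalities between them.

A *decomposition* $\mathcal T$ of $L$ gives each query $Q$ of $L$ a tree decomposition that is *compatible* with $L$: for each $\mathbf{weight}_{\mathbf x=\mathbf c}(Q)$ in $L$, some bag is exactly the set of variables in $\mathbf x$.

**Natural interpretation.** The linear program $\langle L\rangle^{\mathbb D}$ has a variable $\theta_Q^\alpha$ for each query $Q$ of $L$ and each answer $\alpha\in A=[\![Q]\!]^{\mathbb D}$. It is obtained from $L$ by replacing $\mathbf{weight}_{\mathbf x=\mathbf c}(Q)$ with
$$\sum_{\alpha\in A,\ \alpha(\mathbf x)=\mathbf c}\theta_Q^\alpha .$$

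**Factorized interpretation.** The linear program $\rho^{\mathcal T,\mathbb D}(L)$ has a variable $\xi_{Q,u}^\beta$ for each query $Q$, each node $u$ of its tree and each $\beta\in A_u$. To interpret $\mathbf{weight}_{\mathbf x=\mathbf c}(Q)$, fix any node $u$ whose bag is the set of variables in $\mathbf x$, and let $\beta$ map $\mathbf x$ to $\mathbf c$. The expression becomes $\xi_{Q,u}^\beta$ if $\beta\in A_u$, and $0$ otherwise.

One then adds the *local soundness constraints*. For each query $Q$, each edge $uv$ of its tree, with $Y=\mathcal B(u)\cap\mathcal B(v)$, and each $\gamma\in A_{|Y}$, they require
$$\sum_{\beta\in A_u,\ \beta_{|Y}=\gamma}\xi_{Q,u}^\beta\;=\sum_{\beta'\in A_v,\ \beta'_{|Y}=\gamma}\xi_{Q,v}^{\beta'}.\tag{S}$$

In [CCNR24], each weight expression also receives an auxiliary variable, constrained to equal its interpretation. Substituting these variables away, as we have done, preserves solutions and their objective values.

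The following statement contains the main theorem of [CCNR24, Section 4.2].

**Theorem 3.1.** *Let $L$ be a closed program whose queries are quantifier-free, let $\mathcal T$ be a decomposition of $L$, and let $\mathbb D$ be a database. Let $N$ be the number of variables of $\rho^{\mathcal T,\mathbb D}(L)$.*

1. *The programs $\rho^{\mathcal T,\mathbb D}(L)$ and $\langle L\rangle^{\mathbb D}$ take the same set of objective values on their feasible solutions. In particular, they have the same optimal value.*
2. *Each optimal solution $W$ of $\rho^{\mathcal T,\mathbb D}(L)$ determines a canonical optimal solution $\omega$ of $\langle L\rangle^{\mathbb D}$. It has at most $N$ nonzero coordinates, and their list can be computed from $W$ in polynomial time. In particular, so can $\omega(\theta)$ for any given variable $\theta$.*

By *canonical* we mean that $\omega$ is a fixed function of the input and of $W$, so that separate requests return coordinates of the same solution. Our function uses a fixed order on the variables $\xi$. Section 5.3 shows how to avoid even this choice.

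Time is polynomial in the combined size of $L$, $\mathcal T$ and $W$, where $W$ is given as the list of the variables $\xi_{Q,u}^\beta$ with their rational values. For real values, we count each arithmetic operation or comparison as one step.

**Remark 3.2.** The theorem would fail if (T2) ignored equations. Take $Q=R(x)\wedge R(y)\wedge x=y$ with $R^{\mathbb D}=\{0,1\}$, and the two bags $\{x\}$ and $\{y\}$. Maximize $\mathbf{weight}_{x=0}(Q)$ subject to $\mathbf{weight}_{y=0}(Q)\le0$ and $\mathbf{weight}_{y=1}(Q)\le1$. The natural optimum is $0$, while the factorized optimum would be $1$.

## 4 Weightings on Tree Decompositions

### 4.1 Factorized interpretation and weightings

Fix a quantifier-free query with answer set $A$, and a tree decomposition of it. An *entry* is a pair $(u,\beta)$ with $\beta\in A_u$. A weighting $W$ of the entries is *sound* if it satisfies (S).

For an answer $\alpha$, let $e_\alpha$ be the weighting that is $1$ on the entries $(u,\alpha_u)$ and $0$ elsewhere. For a weighting $\omega$ of $A$, put
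$$\Pi(\omega)=\sum_{\alpha\in A}\omega(\alpha)\,e_\alpha .$$

**Theorem 4.1 (Correspondence).** *For every weighting $\omega$ of $A$, the weighting $\Pi(\omega)$ is sound. Conversely, a deterministic polynomial time algorithm turns every sound $W$ into a weighting $\omega$ of $A$ with $\Pi(\omega)=W$ and with no more nonzero values than $W$.*

We first check that this suffices.

*Proof of Theorem 3.1.* By definition, $\Pi(\omega)(u,\beta)$ is the total weight of the answers extending $\beta$. So the natural interpretation of a weight expression at $\omega$ equals its factorized interpretation at $\Pi(\omega)$. If no answer satisfies $\mathbf x=\mathbf c$, both are $0$.

Distinct queries have disjoint sets of program variables, so we may apply $\Pi$ and Theorem 4.1 to each query separately. Since $\Pi(\omega)$ always satisfies (S), it is feasible exactly when $\omega$ is, and it has the same objective value. Every feasible $W$ is sound, so it equals $\Pi(\omega)$ for the $\omega$ returned by the algorithm. Both claims follow. ∎

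### 4.2 Constructing Weightings

Call an answer $\alpha$ *available* in $W$ if $W(u,\alpha_u)>0$ for every node $u$.

**Lemma 4.2.** *If $W$ is sound and nonzero, then some answer is available in $W$.*

*Proof.* Suppose that $W(u,\beta)>0$ and that $v$ is adjacent to $u$. In equation (S) for this edge and $\gamma=\beta_{|Y}$, the side of $u$ is positive. Hence the side of $v$ has a positive term: there is a $\beta'\in A_v$ with $W(v,\beta')>0$ that agrees with $\beta$ on their common variables.

Start at a positive entry and apply this step to every edge, moving away from the starting node. In a tree, each node is reached exactly once. We obtain one positive entry $(u,\beta_u)$ per node, and the tuples at adjacent nodes agree.

By (T1), the $\beta_u$ are the restrictions of a single assignment $\alpha$. By (T2), each atom has its variables in some bag $\mathcal B(u)$. On this bag $\alpha$ coincides with an answer, because $\beta_u\in A_u$. So $\alpha$ satisfies every atom. ∎

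*Proof of Theorem 4.1.* Each $e_\alpha$ satisfies (S): both sides are $1$ if $\alpha_{|Y}=\gamma$, and $0$ otherwise. The equations are linear and homogeneous, so $\Pi(\omega)$ is sound.

Conversely, let $W$ be sound. Start with $\omega=0$ and $W'=W$. While $W'\neq0$, take an answer $\alpha$ available in $W'$ and set
$$\lambda=\min_u W'(u,\alpha_u),\qquad \omega(\alpha)\leftarrow\omega(\alpha)+\lambda,\qquad W'\leftarrow W'-\lambda e_\alpha .$$
Each round preserves the identity $W=\Pi(\omega)+W'$. The remainder $W'$ stays nonnegative by the choice of $\lambda$, and it still satisfies (S) because $e_\alpha$ does. So Lemma 4.2 supplies $\alpha$ in every round.

Each round turns a positive entry of $W'$ into zero and increases none. The loop therefore stops, with $W=\Pi(\omega)$, after at most as many rounds as $W$ has nonzero values. Each round changes one value of $\omega$, which gives the bound on its support.

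To make the algorithm deterministic, always take the first suitable entry in the proof of Lemma 4.2. A round then costs a scan of the entries and one subtraction per node. If $q$ is a common denominator of the values of $W$, every number computed is a multiple of $1/q$ between $0$ and $\max W$. So the running time is polynomial. ∎

This completes the proof of Theorem 3.1.

## 5 Applications

### 5.1 Integer Programs

Integer programming is listed as a direction for future work in [CCNR24]. The next statement can also be derived from [AK21], but here it needs no new construction.

**Corollary 5.1.** *Theorem 3.1 remains true when all variables of both programs range over $\mathbb N$.*

*Proof.* The map $\Pi$ only adds, and the algorithm only takes minima, adds and subtracts. Both preserve integrality. ∎

This gives a smaller equivalent integer program when the bags are small. It does not give a polynomial time algorithm for solving it.

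### 5.2 Existentially Quantified Queries

We also recover the extension in [CCNR24, Section 4.3]. For a query $Q'=\exists\mathbf y.Q$ with $Q$ quantifier-free, build the factorized interpretation from the answers of $Q$ and a compatible tree decomposition of $Q$. Distinct queries $Q'$ keep disjoint sets of program variables.

**Corollary 5.2.** *With this convention, Theorem 3.1 holds for queries of the form $\exists\mathbf y.Q$.*

*Proof.* Send a weighting of $[\![Q]\!]^{\mathbb D}$ to the weighting that gives each answer of $Q'$ the total weight of its extensions. This preserves the values of weight expressions, since they constrain only free variables. The map is onto: put the weight of each answer of $Q'$ on one of its extensions. It does not enlarge the support, and it takes polynomial time on lists of nonzero values. Compose it with the correspondence of Section 4. ∎

### 5.3 A Solution That Depends on No Order

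**Proposition 5.3.** *If the bound on the support and the listing of coordinates are dropped from Theorem 3.1(2), then $\omega$ can be defined without any choice or order, with each $\omega(\theta)$ still computable in polynomial time.*

*Proof.* Remove all available answers at the same rate, as in the progressive filling rule for fair allocation [BG92]. In each round, let $d$ be the sum of the $e_\alpha$ over all answers available in $W'$. It is nonzero by Lemma 4.2, satisfies (S), and vanishes wherever $W'$ does. Let $\lambda$ be the least ratio $W'(i)/d(i)$ over the entries $i$ with $d(i)>0$, and subtract $\lambda d$ from $W'$. As before, $W'$ stays sound and reaches $0$ within $N$ rounds. Define $\omega(\alpha)$ as the sum of the numbers $\lambda$ over the rounds in which $\alpha$ is available. Then $\Pi(\omega)=W$.

It remains to compute $d$. By the last paragraph of the proof of Lemma 4.2, available answers correspond bijectively to choices of one positive entry per node that agree along the edges. Root the tree at $u$, and put $c(v,\beta)=0$ if $W'(v,\beta)=0$, and otherwise
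$$c(v,\beta)=\prod_{w\text{ child of }v}\ \ \sum_{\beta'\in A_w\text{ agreeing with }\beta}c(w,\beta').$$
By induction from the leaves, $c(v,\beta)$ counts these choices on the subtree of $v$ that use $\beta$ at $v$. Hence $d(u,\beta)=c(u,\beta)$.

These integers are at most $N^t$, where $t$ is the number of nodes. Each round multiplies a common denominator of $W'$ by one of them, and all weights stay between $0$ and $\max W$. So all numbers have polynomial length. ∎

## 6 Conclusion

The soundness of the factorized interpretation follows from the fact that an answer can always be removed from a nonzero sound weighting. The tree is needed only to find that answer, and linearity of (S) does the rest.

The proof never uses that the objective and the constraints of $L$ are affine. It therefore applies unchanged to convex or other programs, provided that they depend on the answers only through weight expressions compatible with the decomposition.

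## References

[AB11] S. Abramsky and A. Brandenburger. The sheaf-theoretic structure of non-locality and contextuality. *New Journal of Physics*, 13:113036, 2011.

[ABM17] S. Abramsky, R. S. Barbosa, and S. Mansfield. The contextual fraction as a measure of contextuality. *Physical Review Letters*, 119:050504, 2017. arXiv:1705.07918.

[AK20] A. Atserias and P. G. Kolaitis. Consistency, acyclicity, and positive semirings. arXiv:2009.09488, 2020.

[AK21] A. Atserias and P. G. Kolaitis. Structure and complexity of bag consistency. In *PODS*, 2021. arXiv:2012.12126.

[AK23] A. Atserias and P. G. Kolaitis. Consistency of relations over monoids. arXiv:2312.02023, 2023.

[BFMY83] C. Beeri, R. Fagin, D. Maier, and M. Yannakakis. On the desirability of acyclic database schemes. *Journal of the ACM*, 30(3):479–513, 1983.

[BG92] D. Bertsekas and R. Gallager. *Data Networks*. Prentice Hall, second edition, 1992.

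[CCNR19] F. Capelli, N. Crosetti, J. Niehren, and J. Ramon. Solving linear programs on factorized databases. arXiv:1901.03633, 2019.

[CCNR24] F. Capelli, N. Crosetti, J. Niehren, and J. Ramon. Linear programs with conjunctive database queries. *Logical Methods in Computer Science*, 20(1):9, 2024. arXiv:2210.16694.

[DF00] A. Dobra and S. E. Fienberg. Bounds for cell entries in contingency tables given marginal totals and decomposable graphs. *Proceedings of the National Academy of Sciences*, 97(22):11885–11892, 2000.

[FF62] L. R. Ford and D. R. Fulkerson. *Flows in Networks*. Princeton University Press, 1962.

[Fre82] E. C. Freuder. A sufficient condition for backtrack-free search. *Journal of the ACM*, 29(1):24–32, 1982.

[KK15] P. Kolman and M. Koutecký. Extended formulation for CSP that is compact for instances of bounded treewidth. arXiv:1502.05361, 2015.

[Sav19] B. Savchynskyy. Discrete graphical models: an optimization perspective. *Foundations and Trends in Computer Graphics and Vision*, 11(3–4), 2019. arXiv:2001.09017.

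[Vor62] N. N. Vorob'ev. Consistent families of measures and their extensions. *Theory of Probability and Its Applications*, 7(2):147–163, 1962.

[WJ08] M. J. Wainwright and M. I. Jordan. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning*, 1(1–2):1–305, 2008.

[Yan81] M. Yannakakis. Algorithms for acyclic database schemes. In *VLDB*, pages 82–94, 1981.
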